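# A SHORT CONVERGENCE PROOF FOR THE INERTIAL S-SUBGRADIENT PROJECTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained convergence proof for the inertial S-subgradient projection algorithm of Chen, Chen and Yin, which treats consistent split feasibility problems in finite dimensional spaces. The proof reads each iteration as an extrapolation followed by two under-relaxed projections onto half-spaces. Under their summability condition on the inertial terms, it gives convergence to a solution whenever the relaxation parameters $\lambda_k,\mu_k\in(0,2)$ satisfy $\sum_k\min\{\lambda_k,\mu_k\}=\infty$. This includes every case covered by the original proof. The original statement imposes only $\lambda_k,\mu_k\in(0,2)$, and is false in that generality. A supplementary argument gives its exact form: under the same summability condition the iterates converge for all such parameters, and the limit is guaranteed to be a solution precisely when $\sum_k\lambda_k=\sum_k\mu_k=\infty$.

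**Keywords:** split feasibility problem, inertial technique, S-subgradient, relaxed projection.

**MSC2020:** 47J25, 47H09, 65K10.

## 1. Introduction

Given a matrix $A:\mathbb R^n\to\mathbb R^m$ and non-empty closed convex sets $C\subseteq\mathbb R^n$ and $Q\subseteq\mathbb R^m$, the split feasibility problem (SFP) of Censor and Elfving [6] is to

$$\text{find } x\in C \text{ with } Ax\in Q. \tag{1}$$

A standard method for (1) is Byrne's CQ algorithm [4],

$$x_{k+1}=P_C\big(x_k-\varsigma A^T(I-P_Q)Ax_k\big),\qquad 0<\varsigma<2/\|A\|^2 .$$

Its projections may be expensive when the constraints are level sets

$$C_0=\{x\in\mathbb R^n:c(x)\le0\},\qquad Q_0=\{y\in\mathbb R^m:q(y)\le 0\}. \tag{2}$$

For convex $c$ and $q$, Yang [14] replaced these sets by half-spaces containing them. López et al. [13] then removed $\|A\|$ from the step-size, and Dang, Sun and Xu [11] added the inertial extrapolation of Alvarez and Attouch [2] to Yang's method. The S-subgradients of Guo [12] allow certain non-convex functions $c$ and $q$; see also [10].

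Chen, Chen and Yin [9] combined these ideas in the iteration

$$x_{k+1}=R_{\mu_kf_k}R_{\lambda_kg_k}\big(x_k+\sigma_k(x_k-x_{k-1})\big),$$

whose two relaxed subgradient projectors are recalled in Section 3. Their Theorem 3.1 asserts convergence to a solution, if one exists, when $\lambda_k,\mu_k\in(0,2)$, $0\le\sigma_k\le\sigma<1$ and $\sum_k\sigma_k\|x_k-x_{k-1}\|^2<\infty$.

Their proof, the only one we know of, treats both operators as general subgradient projectors. It derives an angle inequality for each by cases, and converts their residuals into distances through a Lipschitz estimate for a gradient. It then bounds the S-subgradients by means of a subdifferential sum rule, and separates cases again in the limit. This suggests the following question.

**Question:** Can convergence be proved without these steps, and for exactly which $\lambda_k,\mu_k$ is the limit a solution?

We show that all of these steps can be dropped. Each subgradient projector in the algorithm equals $\frac12(I+P_H)$ for a half-space $H\subseteq\mathbb R^n$. The usual Fejér-type argument then needs only one projection inequality, one summation and one subsequence (Theorem 3.1).

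The statement in [9] needs a correction. The passage to formula (20) there tacitly requires $\lambda_k(2-\lambda_k)$ and $\mu_k(2-\mu_k)$ to stay away from zero, and Example 3.1 shows that some restriction is unavoidable. Theorem 3.1 uses the weaker condition $\sum_k\min\{\lambda_k,\mu_k\}=\infty$. Theorem 3.2 and Example 3.1 settle all remaining parameters in $(0,2)$.

Several ingredients are known. The identity in Lemma 2.2 is a variant of a computation by Cegielski, Gibali, Reich and Zalas [5, Lemmas 2.13 and 2.14]. The treatment of inertia comes from [2]. Alves, Geremia and Marcavillaca [3, Theorem 2.2] applied it to methods with one half-space projection per iteration and relaxation parameters in a compact subinterval of $(0,2)$. Passing to the limit with bounded subgradients is classical [7, 14]. Theorem 3.2 adapts to the inertial setting an idea of Aharoni and Censor [1], who obtained feasibility from divergent sums of weights; see also [8]. All lemmas that we use are proved below.

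## 2. Preliminaries

We write $t_+=\max\{t,0\}$. For a non-empty closed convex set $H$, let $P_H$ be the metric projection onto $H$ and $d_H$ the distance to $H$. If $p=P_Hy$ and $z\in H$, then $\langle y-p,z-p\rangle\le0$, so $\|p-z\|^2\le\|y-z\|^2-\|p-y\|^2$. Convexity of $\|\cdot\|^2$ therefore gives

$$\|y+t(p-y)-z\|^2\le\|y-z\|^2-t\|p-y\|^2,\qquad 0\le t\le1. \tag{3}$$

**Definition 2.1** ([12]). *Let $S\subseteq\mathbb R^n$ be non-empty, closed and convex, let $r>0$ and $f:\mathbb R^n\to\mathbb R$, and put $F=f+\frac r2d_S^2$. An S-subgradient of $f$ at $x$ is a vector $u$ such that*

$$F(x)+\langle u,y-x\rangle\le F(y)\quad\text{for all }y\in\mathbb R^n .$$

**Lemma 2.1.** *Let $f$ be continuous with $\{f\le0\}\subseteq S$, and let $u$ be an S-subgradient of $f$ at $x$.*

(i) *If $f(z)\le0$, then $f(x)+\langle u,z-x\rangle\le0$.*

(ii) *The vectors $u$ remain bounded as $x$ ranges over a bounded set.*

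*Proof.* In (i) we have $z\in S$, so $f(x)+\langle u,z-x\rangle\le F(z)=f(z)\le0$. For (ii), if $u\ne0$, the choice $y=x+u/\|u\|$ gives $\|u\|\le F(y)-F(x)$, and the continuous function $F$ is bounded on bounded sets. □

**Definition 2.2.** *For a differentiable convex function $g\ge0$ that has a zero, the subgradient projector $G_g$ is given by $G_g(x)=x$ if $g(x)=0$, and otherwise by*

$$G_g(x)=x-\frac{g(x)}{\|\nabla g(x)\|^2}\nabla g(x).$$

**Lemma 2.2.** *Let $B$ be a matrix and $L=\{v:\langle s,v\rangle\le b\}$, and suppose that $H=\{x:Bx\in L\}$ is non-empty. For $g(x)=\frac12d_L^2(Bx)$ we have $G_g=\frac12(I+P_H)$.*

*Proof.* Both maps fix the points of $H$. For $x\notin H$, put $e=\langle B^Ts,x\rangle-b>0$. Since $H\ne\emptyset$, we have $B^Ts\neq0$. Now $g(x)=e^2/(2\|s\|^2)$ and $\nabla g(x)=eB^Ts/\|s\|^2$, so

$$x-G_g(x)=\frac{e\,B^Ts}{2\|B^Ts\|^2}=\frac12(x-P_Hx).\qquad\square$$

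**Lemma 2.3** (cf. [2]). *Let $0\le\sigma<1$, and let $a_k,D_k,\varepsilon_k\ge0$ satisfy $\sum_k\varepsilon_k<\infty$ and*

$$a_{k+1}-a_k+D_k\le\sigma(a_k-a_{k-1})_++\varepsilon_k,\qquad k\ge1 .$$

*Then $\{a_k\}$ converges and $\sum_kD_k<\infty$.*

*Proof.* Call the right-hand side $e_k$. Then $e_{k+1}\le\sigma e_k+\varepsilon_{k+1}$, so $(1-\sigma)\sum_{k\le N}e_k\le e_1+\sum_k\varepsilon_k$ for every $N$. Thus $a_k+\sum_{j\ge k}e_j$ is finite and non-negative, and it decreases by at least $D_k$ at step $k$. Both claims follow. □

## 3. The Non-convex Split Feasibility Problem

### 3.1. Notions

Let $C_0$ and $Q_0$ be as in (2). The following assumptions of [9] hold throughout this section.

- The solution set $\Gamma=\{x\in C_0:Ax\in Q_0\}$ is non-empty.
- The functions $c$ and $q$ are continuous, and need not be convex.
- Closed convex sets $S_n\supseteq C_0$ and $S_m\supseteq Q_0$ and constants $r_c,r_q>0$ are fixed. With respect to them, $c$ and $q$ have S-subgradients at every point.

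Local Lipschitz continuity of $c$ and $q$ is also assumed in [9], but we do not use it.

At an iterate $x_k$, choose any S-subgradients $s_c(x_k)$ and $s_q(Ax_k)$, and put

$$C_0^k=\{u:c(x_k)+\langle s_c(x_k),u-x_k\rangle\le0\},$$

$$Q_0^k=\{v:q(Ax_k)+\langle s_q(Ax_k),v-Ax_k\rangle\le0\},\qquad H_k=\{u:Au\in Q_0^k\}.$$

By Lemma 2.1(i),

$$C_0\subseteq C_0^k\quad\text{and}\quad A^{-1}(Q_0)\subseteq H_k. \tag{4}$$

In particular, $C_0^k$ and $H_k$ contain $\Gamma$, and each is a half-space or all of $\mathbb R^n$. With $f_k(x)=\frac12d_{C_0^k}^2(x)$ and $g_k(x)=\frac12d_{Q_0^k}^2(Ax)$, define

$$R_{\mu_kf_k}=I+\mu_k(G_{f_k}-I),\qquad R_{\lambda_kg_k}=I+\lambda_k(G_{g_k}-I).$$

### 3.2. Convergence analysis

Let $\lambda_k,\mu_k\in(0,2)$ and $0\le\sigma_k\le\sigma<1$. From arbitrary $x_0,x_1\in\mathbb R^n$, the algorithm of [9] computes

$$y_k=x_k+\sigma_k(x_k-x_{k-1}),\qquad w_k=R_{\lambda_kg_k}(y_k),\qquad x_{k+1}=R_{\mu_kf_k}(w_k),\qquad k\ge1. \tag{5}$$

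As in [9], the inertial terms are required to satisfy

$$\sum_{k=1}^\infty\sigma_k\|x_k-x_{k-1}\|^2<\infty. \tag{6}$$

**Theorem 3.1.** *If (6) holds and $\sum_k\min\{\lambda_k,\mu_k\}=\infty$, then the sequence $\{x_k\}$ defined by (5) converges to a point of $\Gamma$.*

*Proof.* Put $p_k=P_{H_k}y_k$, $v_k=P_{C_0^k}w_k$, $\alpha_k=\|p_k-y_k\|$ and $\beta_k=\|v_k-w_k\|$. Lemma 2.2, with $B=A$ and with $B=I$, gives

$$w_k=y_k+\tfrac{\lambda_k}2(p_k-y_k),\qquad x_{k+1}=w_k+\tfrac{\mu_k}2(v_k-w_k). \tag{7}$$

For $z\in\mathbb R^n$, write $a_k=\|x_k-z\|^2$ and $\varepsilon_k=\sigma_k(1+\sigma_k)\|x_k-x_{k-1}\|^2$. Then $\sum_k\varepsilon_k<\infty$ by (6), and expanding the square gives

$$\|y_k-z\|^2=a_k+\sigma_k(a_k-a_{k-1})+\varepsilon_k\le a_k+\sigma(a_k-a_{k-1})_++\varepsilon_k. \tag{8}$$

If $z\in\Gamma$, inequality (3) applies to both steps of (7), so

$$a_{k+1}+D_k\le\|y_k-z\|^2,\qquad\text{where } D_k=\tfrac12(\lambda_k\alpha_k^2+\mu_k\beta_k^2).$$

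By (8) and Lemma 2.3,

$$\lim_{k\to\infty}\|x_k-z\|\ \text{ exists for every }z\in\Gamma,\qquad\text{and}\qquad\sum_kD_k<\infty. \tag{9}$$

Hence $\{x_k\}$ is bounded, $\|y_k-x_k\|^2\le\varepsilon_k\to0$ and $\|w_k-y_k\|^2\le D_k\to0$. Since $p_k\in H_k$ and $v_k\in C_0^k$, Lemma 2.1(ii) provides a constant $M$ such that

$$\begin{aligned}q(Ax_k)&\le\langle A^Ts_q(Ax_k),x_k-p_k\rangle\le M\alpha_k+o(1),\\ c(x_k)&\le\langle s_c(x_k),x_k-v_k\rangle\le M\beta_k+o(1).\end{aligned} \tag{10}$$

Finally, $\sum_kD_k<\infty$ and $\sum_k\min\{\lambda_k,\mu_k\}=\infty$ force $\liminf_k(\alpha_k^2+\beta_k^2)=0$. Choose a subsequence along which $\alpha_k,\beta_k\to0$ and $x_k$ tends to some $x^*$. By (10) and continuity, $x^*\in\Gamma$. By (9) with $z=x^*$, the whole sequence converges to $x^*$. □

**Remark 3.1.** The half-spaces may be built at $y_k$ instead of $x_k$, as formula (23) of [9] presupposes. One then replaces $x_k$ by $y_k$ in (10), and the rest of the proof is unchanged. The same holds for Theorem 3.2 below.

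### 3.3. Arbitrary relaxation parameters

Theorem 3.1 contains all the cases that the argument of [9] establishes. We now determine what is true when nothing beyond $\lambda_k,\mu_k\in(0,2)$ is assumed about these parameters.

**Example 3.1.** Take $n=m=1$, $A=1$, $S_n=S_m=\mathbb R$, $c(x)=x$ and $q(y)=y-2$. Then $\Gamma=C_0^k=(-\infty,0]$ and $H_k=(-\infty,2]$. Let $x_0=x_1=1$ and $\sigma_k=0$, so that (6) holds. By (7),

$$x_{k+1}=\prod_{j=1}^k\Big(1-\frac{\mu_j}2\Big).$$

Whenever $\sum_k\mu_k<\infty$, the limit is positive and so lies outside $\Gamma$. For instance, $\mu_k=2/(k+1)^2$ gives $x_k=(k+1)/(2k)\to1/2$. Interchanging $c$ and $q$ gives the same failure whenever $\sum_k\lambda_k<\infty$.

Thus both series must diverge if the algorithm is to solve every problem. This necessary condition is also sufficient.

**Theorem 3.2.** *Let $\lambda_k,\mu_k\in(0,2)$ be arbitrary, and suppose that (6) holds. Then the sequence $\{x_k\}$ defined by (5) converges to a point $x^*$. Moreover, $Ax^*\in Q_0$ if $\sum_k\lambda_k=\infty$, and $x^*\in C_0$ if $\sum_k\mu_k=\infty$. In particular, $x^*\in\Gamma$ if both series diverge.*

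*Proof.* Formulas (7)–(10) were obtained without any divergence assumption. Let $x^*$ be a cluster point of the bounded sequence $\{x_k\}$, and put $a_k=\|x_k-x^*\|^2$.

If $q(Ax^*)>0$, then (10) gives $\liminf_k(a_k+\alpha_k)>0$. For all small $\rho>0$, we then have $\alpha_k>\rho$ for all but finitely many $k$ in $K=\{k\ge1:a_k<\rho\}$. The same holds for $\beta_k$ if $c(x^*)>0$. Since $\sum_kD_k<\infty$, we can fix $\rho>0$ such that

$$q(Ax^*)>0\ \Rightarrow\ \sum_{k\in K}\lambda_k<\infty,\qquad\quad c(x^*)>0\ \Rightarrow\ \sum_{k\in K}\mu_k<\infty. \tag{11}$$

The points $p_k$ and $v_k$ are bounded, since by (3) they are no farther than $y_k$ from a given $z\in\Gamma$. By convexity of $\|\cdot\|^2$, the two steps in (7) therefore increase the squared distance to $x^*$ by at most $M'\lambda_k$ and $M'\mu_k$, respectively, for some constant $M'$. By (3) and (4), the first step does not increase it if $q(Ax^*)\le0$, and the second does not if $c(x^*)\le0$. Together with (8) and (11), this gives a summable sequence $\eta_k\ge0$ such that

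$$a_{k+1}-a_k\le\sigma(a_k-a_{k-1})_++\eta_k,\qquad k\in K, \tag{12}$$

where we set $\eta_k=0$ for $k\notin K$.

The truncated sequence $b_k=\min\{a_k,\rho\}$ satisfies (12) for every $k\ge1$. Indeed, for $k\notin K$ we have $b_{k+1}-b_k\le0$. For $k\in K$ we have $b_{k+1}-b_k\le a_{k+1}-a_k$ and $(b_k-b_{k-1})_+=(a_k-a_{k-1})_+$.

By Lemma 2.3, $\{b_k\}$ converges, and its limit is $0$ because $x^*$ is a cluster point. Thus $x_k\to x^*$, and $K$ contains all large $k$. The remaining assertions now follow from (11). □

## 4. Conclusion

The algorithm of [9] is an inertial method of under-relaxed projections onto two half-spaces. In this form its convergence follows from one projection inequality and a summation, with no subdifferential calculus or gradient estimate. Under the assumptions of Section 3.1 and condition (6), the iterates converge for all $\lambda_k,\mu_k\in(0,2)$. The limit is a solution for every such problem exactly when $\sum_k\lambda_k$ and $\sum_k\mu_k$ both diverge.
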